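\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbf{P}}

\title{Learning to Price with Reference Effects:\\ A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller whose customers remember past prices can learn their behavior by Thompson sampling. Kazerouni and Van Roy bounded the resulting regret in terms of the covering numbers and the eluder dimension of the demand model. Their analysis rests on the theory of least-squares confidence sets. We give a short, self-contained proof that uses no estimator, no confidence set and no tail bound. Its main step exchanges the true model with the sampled one in a likelihood-ratio statistic and adds the two versions, whereupon the observations cancel. We obtain the theorem for arbitrary priors, demand classes, covariates and numbers of products, with a smaller leading constant.
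\end{abstract}

\section{Introduction}

Suppose that a firm sells several products season after season, and that demand responds to recent prices as well as to current ones. The firm does not know the form of this response. Before each season it draws a demand model from its posterior distribution, and it then posts the price path that is best for the draw. \citet{KV17} call this strategy Thompson Pricing (TP). Their main result, Theorem~4 of their paper, bounds its expected regret over $T$ periods by a quantity of order $\sqrt{d_Kd_ET\log T}$, where $d_K$ and $d_E$ are the Kolmogorov and eluder dimensions of the class of demand functions.

The statistical task in proving such a bound is to show that the sampled function $g$ is close to the true function $f$ on the inputs seen so far. We do this directly. If $W$ is the vector of past observations, then
\[
\|g-f\|^2=\langle W-f,\,g-f\rangle+\langle W-g,\,f-g\rangle .
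\]
The first term pairs pure noise with a direction chosen from the class, and the Gaussian moment generating function controls it. The second term has the same distribution as the first, because truth and sample are exchangeable given the data. For an infinite class we round the direction $g-f$ using a finite cover and leave the residuals $W-f$ and $W-g$ alone. The error caused by rounding then contains no noise.

The original proof imports Propositions~5 and~6 of \citet{OV14}, which extend the analysis of \citet{RV14}. Written out in full, it introduces a least-squares estimator, applies a time-uniform martingale inequality to the squared loss, and proves a separate high-probability bound on the effect of discretizing that loss. It then builds confidence sets, sums their widths, and accounts for the event that they fail. Later treatments of eluder bounds, such as \citet{GL20} and \citet{FR23}, also go through confidence sets. Here Lemma~\ref{lem:swap} replaces all of these steps except the summation. Analyses based on information ratios or decoupling \citep{RV16,DV18,Z21} avoid confidence sets too. However, they need a further argument to bring in the eluder dimension, and the one known to us \citep{FKQR21} costs additional logarithmic factors.

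Several of our ingredients are borrowed. Lemma~\ref{lem:ps} is the usual posterior sampling step \citep{RV14,ORV13,KV17}. Lemma~\ref{lem:count} is a compressed form of the pigeonhole argument of \citet{RV14} and \citet{OV14}, close to the versions in \citet{JLM21} and \citet{FR23}. Integrating such a count over thresholds appears in \citet{LCSJ22}. The symmetry between truth and sample is known in Bayesian inference as the Nishimori identity \citep[see][]{BM19}, and the exponential statistic to which we apply it is a relative of the square-root likelihood ratios used to prove posterior consistency \citep{W04}. \citet{JKDP21} bound the error of a posterior sample through covering numbers, for nonadaptive Gaussian measurements. \citet{LZG26} bound exponential moments involving the sampled function in Feel-Good Thompson sampling, using the posterior density and the prior mass near the truth. Our contribution is the proof of Lemma~\ref{lem:swap}, which we have not seen elsewhere, and the short analysis that it permits.

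Section~\ref{sec:model} recalls the pricing model, and Section~\ref{sec:tp} states the algorithm and the theorem of Kazerouni and Van Roy. Section~\ref{sec:analysis} contains the proof, which relies on none of the results cited above. Section~\ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:model}

We work in the general scenario of \citet[Section~6.1]{KV17}. There are $q$ products and $K$ episodes of $H$ periods each, and we write $T=KH$. At the start of episode $k$ the seller sees a context $z_k$, which may depend on the past. In period $h$ it posts prices $P_{k,h}\in[0,p_{\max}]^q$. Reference effects enter through the state $S_{k,h}$, which lists the last $\min(n,h-1)$ price vectors of the episode, where $n$ is the length of the customers' memory. We call $x_{k,h}=(P_{k,h},S_{k,h},z_k)$ the \emph{input} of the period and write $\X$ for the set of possible inputs.

Demand is governed by a member $f_\theta$ of a known class $\F$ of functions from $\X$ to $\R^q$, where $\theta$ is drawn from a known prior. The observed demand $Y_{k,h}$ is log-normal. More precisely, with logarithms taken coordinatewise,
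\begin{equation}
\label{eq:obs}
W_{k,h}:=\log Y_{k,h}+\tfrac{\sigma^2}{2}\mathbf 1=f_\theta(x_{k,h})+\xi_{k,h},
\end{equation}
where $\xi_{k,h}$ is normal with mean $0$ and covariance $\sigma^2I_q$, conditionally on $\theta$, $x_{k,h}$ and everything that happened earlier.

For $g\in\F$, the value in episode $k$ of a price path $\PP=(P_1,\dots,P_H)$, with induced states $S_1,\dots,S_H$, is defined as
\[
V^k_g(\PP)=\sum_{h=1}^H P_h^\top g(P_h,S_h,z_k).
\]
A strategy that posts the paths $\PP_1,\dots,\PP_K$ has regret
\[
R_K=\E\sum_{k=1}^K\Big(\max_{\PP}V^k_{f_\theta}(\PP)-V^k_{f_\theta}(\PP_k)\Big).
\]
As is implicit in the original formulation, the maxima are attained and all functions and selections are measurable. We write $|\cdot|$ for the Euclidean norm on $\R^q$.

\section{Thompson Pricing}
\label{sec:tp}

\subsection{The Algorithm}

Let $\HH_k$ consist of the inputs and observations of the first $k-1$ episodes, together with $z_k$. Using fresh randomness, TP draws $\hat\theta_k$ from the conditional law of $\theta$ given $\HH_k$. Abbreviate $f=f_\theta$ and $f_k=f_{\hat\theta_k}$. Throughout episode $k$, TP follows a path $\PP_k$ that maximizes $V^k_{f_k}$.

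Given $\HH_k$, the parameters $\theta$ and $\hat\theta_k$ are independent and have the same law. Hence, for each $k$,
\begin{equation}
\label{eq:swap}
(\HH_k,f,f_k)\quad\text{and}\quad(\HH_k,f_k,f)\quad\text{have the same distribution.}
\end{equation}
This is the only fact about the posterior that we use.

\subsection{Regret Bound}

Two measures of the size of $\F$ appear in the bound.

\begin{definition}
An $\alpha$-cover of $\F$ is a set $\C$ of functions such that each $g\in\F$ satisfies $\sup_x\|g(x)-c(x)\|_\infty\le\alpha$ for some $c\in\C$. The least size of such a set is $N(\F,\alpha)$. The Kolmogorov dimension is $d_K(\F)=\limsup_{\alpha\downarrow0}\log N(\F,\alpha)/\log(1/\alpha)$.
\end{definition}

Requiring $\C\subseteq\F$, or using the Euclidean norm on $\R^q$, can only increase $N(\F,\alpha)$. Our results therefore hold under those conventions too. The next definition is due to \citet{RV14}, in the vector form of \citet{OV14}.

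\begin{definition}
An input $x$ is $\eta$-independent of $x_1,\dots,x_l$ if there are $g,g'\in\F$ with
\[
\sum_{i=1}^l|g(x_i)-g'(x_i)|^2\le\eta^2\qquad\text{and}\qquad|g(x)-g'(x)|>\eta .
\]
The eluder dimension $d_E(\F,\epsilon)$ is the supremum, over $\eta\ge\epsilon$, of the lengths of sequences in which each input is $\eta$-independent of those before it.
\end{definition}

Our goal is the following result. Its case of one product and no contexts is Theorem~1 of the same paper.

\begin{theorem}[{\citealp[Theorem~4]{KV17}}]
\label{thm:kv}
Suppose that the demand functions in $\F$ take values in $[0,d_{\max}]^q$, and let $d=d_E(\F,T^{-2})$. Then TP satisfies
\begin{equation}
\label{eq:kv}
R_K\le qp_{\max}\Big(1+Hd_{\max}d+4\sqrt{\beta_KdT}\Big)+\frac{4qp_{\max}d_{\max}}{T},
\end{equation}
where
\[
\beta_K=8\sigma^2\log\big(T^2N(\F,T^{-2})\big)+\frac2T\Big(8d_{\max}+\sqrt{8\sigma^2\log4}\Big).
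\]
If $0<d_K(\F)<\infty$, then as $K\to\infty$,
\begin{equation}
\label{eq:asym}
R_K=O\Big(qp_{\max}\sigma\sqrt{d_K(\F)\,d_E(\F,T^{-2})\,T\log T}\Big).
\end{equation}
\end{theorem}

We have made two conventions of the original statement explicit. First, demands are nonnegative. The original hypothesis bounds the demand vectors by $d_{\max}$ in the maximum norm, and is introduced as the multiproduct version of the assumption that demand lies in $[0,d_{\max}]$. Our proof also covers signed functions, with the term $Hd_{\max}d$ doubled, and Section~\ref{sec:other} shows that \eqref{eq:kv} as written can fail for them. Second, the original proof and ours both give the factor $1+d_K(\F)$, which \eqref{eq:asym} abbreviates to $d_K(\F)$. The unabbreviated form also holds when $d_K(\F)=0$.

\section{Analysis of TP}
\label{sec:analysis}

We first prove a somewhat sharper bound in which the two scales are free, and then choose the scales.

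\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Suppose that all coordinates of all functions in $\F$ take values in one interval of length $B$. For $\alpha,\epsilon>0$, let
\[
d=d_E(\F,\epsilon),\qquad N=N(\F,\alpha),\qquad\gamma=8\sigma^2\log(KN)+4qT\alpha^2 .
\]
If $d$ and $N$ are finite, then TP satisfies
\begin{equation}
\label{eq:main}
R_K\le\sqrt q\,p_{\max}\Big(T\epsilon+\sqrt q\,BHd+2\sqrt{\gamma dT}\Big).
\end{equation}
\end{theorem}

For arrays $u,v$ of vectors in $\R^q$ indexed by periods, put
\[
\langle u,v\rangle_k=\sum_{j<k}\sum_{h=1}^Hu_{j,h}^\top v_{j,h},\qquad\|u\|_k^2=\langle u,u\rangle_k .
\]
In this notation a function $g$ stands for the array of its values $g(x_{j,h})$. The errors of the samples on current and on past inputs are measured by
\[
e_{k,h}=|f_k(x_{k,h})-f(x_{k,h})|\qquad\text{and}\qquad L=\max_{k\le K}\|f_k-f\|_k^2 .
\]
We bound the regret by the errors $e_{k,h}$, show that $\E L\le\gamma$, and use $L$ to count the large errors.

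\subsubsection{Bounding the Regret by Prediction Errors}

\begin{lemma}
\label{lem:ps}
$R_K\le\sqrt q\,p_{\max}\,\E\sum_{k,h}e_{k,h}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ps}]
By \eqref{eq:swap}, $\E\max_\PP V^k_f(\PP)=\E\max_\PP V^k_{f_k}(\PP)=\E V^k_{f_k}(\PP_k)$. Therefore
\[
R_K=\E\sum_{k,h}P_{k,h}^\top\big(f_k(x_{k,h})-f(x_{k,h})\big).
\]
Apply the Cauchy--Schwarz inequality, with $|P_{k,h}|\le\sqrt q\,p_{\max}$.
\end{proof}

\subsubsection{Exchanging the Truth and the Sample}

\begin{lemma}
\label{lem:swap}
$\E L\le\gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Fix an ordered $\alpha$-cover $\C$ of size $N$, and let $\bar g$ be its first element within distance $\alpha$ of $g$. For $g,g'\in\F$, define
\[
Z_k(g,g')=\frac{\langle W-g,\ \bar g'-\bar g\rangle_k}{2\sigma^2}-\frac{\|\bar g'-\bar g\|_k^2}{8\sigma^2}.
\]
This is a fixed function of $(\HH_k,g,g')$.

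Condition on $\theta$ and fix $c\in\C$, so that $a=c-\bar f$ is a fixed function. By \eqref{eq:obs},
\[
M_c:=\exp\bigg(\frac{\langle W-f,a\rangle_k}{2\sigma^2}-\frac{\|a\|_k^2}{8\sigma^2}\bigg)
=\prod_{j<k}\prod_{h=1}^H\exp\bigg(\frac{\xi_{j,h}^\top a(x_{j,h})}{2\sigma^2}-\frac{|a(x_{j,h})|^2}{8\sigma^2}\bigg).
\]
Each factor has mean one given $\theta$, $x_{j,h}$ and the past, so $\E M_c=1$. Whichever function is sampled, $\exp Z_k(f,f_k)$ equals one of the $M_c$, and so is at most their sum. Together with \eqref{eq:swap}, this gives
\begin{equation}
\label{eq:mgf}
\E\exp Z_k(f_k,f)=\E\exp Z_k(f,f_k)\le N .
\end{equation}

Now put $v=f_k-f$ and $u=\bar f_k-\bar f$. When we add the two exponents, $W$ cancels:
\begin{equation}
\label{eq:identity}
Z_k(f,f_k)+Z_k(f_k,f)=\frac{2\langle v,u\rangle_k-\|u\|_k^2}{4\sigma^2}=\frac{\|v\|_k^2-\|v-u\|_k^2}{4\sigma^2}.
\end{equation}
Every coordinate of $v-u$ is at most $2\alpha$ in absolute value, so $\|v-u\|_k^2\le4qT\alpha^2$. Hence
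\[
L\le4\sigma^2\Big(\max_{k\le K}Z_k(f,f_k)+\max_{k\le K}Z_k(f_k,f)\Big)+4qT\alpha^2 .
\]
Jensen's inequality gives $\E\max_kX_k\le\log\sum_k\E e^{X_k}$ for random variables $X_1,\dots,X_K$. By \eqref{eq:mgf}, each of the two maxima therefore has mean at most $\log(KN)$.
\end{proof}

\subsubsection{Counting Large Errors}

Let $\nu(\eta)$ be the number of periods $(k,h)$ with $e_{k,h}>\eta$.

\begin{lemma}
\label{lem:count}
On every sample path, $\nu(\eta)\le d\,(H+L/\eta^2)$ for all $\eta\ge\epsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $m=\lfloor L/\eta^2\rfloor+1$ and start with $m+H-1$ empty lists. We go through the periods with $e_{k,h}>\eta$ in chronological order and append each to one list.

When we reach $(k,h)$, at most $H-1$ lists contain a period of episode $k$. Thus at least $m$ lists, possibly empty, contain only periods of earlier episodes. These lists are disjoint and $\|f_k-f\|_k^2\le L$, so over the inputs of one of them the sum of $|f_k-f|^2$ is at most $L/m\le\eta^2$. Append $(k,h)$ to that list. The pair $f_k,f$ shows that $x_{k,h}$ is $\eta$-independent of the inputs already there.

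By the definition of $d$, no list ends up with more than $d$ entries. Hence $\nu(\eta)\le d(m+H-1)\le d(H+L/\eta^2)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $e_{k,h}$ is at most $\sqrt q\,B$. Let $r=\epsilon+\sqrt{\gamma d/T}$. Using $\nu(\eta)\le T$ for $\eta<r$ and Lemma~\ref{lem:count} for $\eta\ge r$, we get
\[
\sum_{k,h}e_{k,h}=\int_0^{\sqrt qB}\nu(\eta)\,\mathrm d\eta\le Tr+\sqrt q\,BHd+\frac{dL}{r}.
\]
By Lemma~\ref{lem:swap}, the right side has mean at most $T\epsilon+\sqrt q\,BHd+2\sqrt{\gamma dT}$. Lemma~\ref{lem:ps} now gives \eqref{eq:main}.
\end{proof}

\subsection{Other Technical Results}
\label{sec:other}

Theorem~\ref{thm:kv} follows by comparing constants.

\begin{proof}[Proof of Theorem~\ref{thm:kv}]
Take $B=d_{\max}$ and $\alpha=\epsilon=T^{-2}$. We may assume that $d$ and $N$ are finite, since the bound is vacuous otherwise. Lemma~\ref{lem:ps} gives $R_K\le qp_{\max}BT$, which implies \eqref{eq:kv} if $B\le1/T$. If $B>1/T$, then $4T\alpha^2=4T^{-3}\le8B/T\le16d_{\max}/T$, so $\gamma\le q\beta_K$. Theorem~\ref{thm:main} yields
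\[
R_K\le qp_{\max}\Big(1+HBd+2\sqrt{\beta_KdT}\Big),
\]
which is stronger than \eqref{eq:kv}.

For \eqref{eq:asym}, let $K\to\infty$ with $\F$ and the other parameters fixed. The definition of $d_K(\F)$ gives $\gamma\le8\sigma^2(1+2d_K(\F)+o(1))\log T$. Since $R_K\le qp_{\max}BT$, the factor $Hd$ in \eqref{eq:main} may be replaced by $\min(Hd,T)\le\sqrt{HdT}$. If $\F$ is a single function, the regret is zero. Otherwise $d\ge1$ for large $T$, and the first two terms of \eqref{eq:main}, so modified, are $o(\sqrt{dT\log T})$. Thus
\[
R_K=O\Big(\sqrt q\,p_{\max}\sigma\sqrt{(1+d_K(\F))\,dT\log T}\Big),
\]
which implies \eqref{eq:asym}.
\end{proof}

For functions with values in $[-d_{\max},d_{\max}]^q$, the same proof with $B=2d_{\max}$ gives \eqref{eq:asym} unchanged, and gives \eqref{eq:kv} with $2Hd_{\max}d$ in place of $Hd_{\max}d$. The following example shows that some such change is necessary.

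Take $q=H=p_{\max}=\sigma=1$, $K=100$ and $d_{\max}=D\ge1$. Let $\F=\{f_+,f_-\}$, where both functions depend on the price $p$ alone. Both equal $D$ for $p\le0.9$ and $0$ for $0.9<p<1$, while $f_\pm(1)=\pm D$. Give $f_+$ prior probability $0.1$. Here $d=1$ and $N\le2$, so the right side of \eqref{eq:kv} is $1.04D+O(\sqrt D)$. The optimal price is $1$ under $f_+$ and $0.9$ under $f_-$, and the price $0.9$ reveals nothing. Until TP first posts the price $1$, it therefore does so with probability $0.1$ in each episode, independently of $\theta$. Under $f_-$, posting that price costs $1.9D$. Hence
\[
R_K\ge0.9\,(1-0.9^{100})\,1.9D>1.7D,
\]
which exceeds the right side of \eqref{eq:kv} for large $D$.

\section{Concluding Remarks}
\label{sec:conc}

The regret bound for Thompson Pricing follows from the symmetry \eqref{eq:swap}, the identity \eqref{eq:identity} and the pigeonhole principle. The symmetry is used once to remove the optimal value from the regret, as usual, and once more to bound the error of the sample on past data. Comparing the sample with the truth directly, without passing through an estimator, also lowers the constant $4$ in \eqref{eq:kv} to $2$.

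Normality was used only to show that $\E M_c\le1$. The proof therefore applies to any noise satisfying $\E\exp(w^\top\xi_{k,h})\le\exp(\sigma^2|w|^2/2)$ for all $w\in\R^q$, conditionally on $\theta$, $x_{k,h}$ and the past, provided that TP samples from the correct posterior. That proviso is essential to the method. Unlike a confidence set, the symmetry gives no guarantee for a fixed $\theta$ or a misspecified prior.

\end{document}
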